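# Truth-Invariant Cylindrical Decomposition in Output-Sensitive Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Cylindrical Algebraic Decomposition (CAD) is doubly exponential in the worst case, yet many formulae have a far smaller truth-invariant CAD. Techniques such as equational constraints detect particular reasons for this. We ask whether a small decomposition can be found quickly whenever one exists, whatever the reason.

We show that it can, provided the sections of the output may be discontinuous, which does no harm to quantifier elimination. With this relaxation every formula has a unique coarsest truth-invariant cylindrical decomposition. Suppose a formula of length $L$ has $m$ polynomials of degree at most $d$ in $n$ variables. Suppose also that some truth-invariant CAD for it is described by integer polynomials whose degrees sum to at most $\delta\ge2$. Without knowing that CAD, our algorithm computes the coarsest decomposition in $L^{O(1)}(md\delta)^{n^{O(1)}}$ bit operations. So on every input its double exponent exceeds that of the best CAD, measured by degree, by at most $O(\log n)$.

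If continuous sections are required, we obtain the same bound relative to closure-finite CADs. We prove that it cannot be obtained relative to all CADs unless $\mathrm P=\mathrm{NP}$.

## 1. Introduction

### 1.1 Cylindrical algebraic decomposition

A Cylindrical Algebraic Decomposition (CAD) partitions $\mathbb R^n$ into cells which are stacked over the cells of a partition of $\mathbb R^{n-1}$, and so on down to the line. Collins (1975) introduced it for Quantifier Elimination (QE). Once a formula has constant truth value on each cell, a quantifier becomes a finite conjunction or disjunction over a stack.

For $m$ polynomials of degree $d$ his algorithm has complexity $(2md)^{2^{O(n)}}$. There are inputs on which every output is doubly exponential (Davenport and Heintz, 1988; Brown and Davenport, 2007). Those lower bounds leave open what should happen on inputs which do have a small output.

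### 1.2 Coarser decompositions

An *Equational Constraint* (EC) of a formula is a polynomial equation satisfied by all its solutions. McCallum (1999, 2001) used ECs to shrink the projection sets of CAD. England, Bradford and Davenport (2020) carried the savings into lifting, and studied how far primitive ECs lower the double exponent.

Other work exploits Boolean structure (Bradford et al., 2016), multivariate resultants (Davenport et al., 2023), treewidth (Wu et al., 2026) or stronger lifting theorems (Davenport, England and McCallum, 2026; Michel, Brown and Mathonet, 2026). Each method recognises one reason why part of a projection is unnecessary.

A second approach removes redundancy afterwards. Brown (2001) simplifies a given CAD, and Michel, Mathonet and Zénaïdi (2024, 2026) reduce one to a minimal CAD. The latter authors also show that for $n\ge3$ there may be no coarsest CAD. These methods need no reason for the redundancy, but the large CAD must be built first.

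England et al. (2020) describe their goal as a decomposition that is "coarser (but hopefully cheaper)". That hope suggests three questions.

- If a small truth-invariant decomposition exists, can one be computed at a correspondingly small cost?
- Can this be done without being told the ECs, their designation or a good variable ordering?
- Does anything in the definition of a CAD stand in the way?

### 1.3 Contribution and plan

We answer these questions at the level of the double exponent. We measure a decomposition by its *degree*, essentially the least sum of the degrees of a set of integer polynomials describing it (Definition 2). No bound on their coefficients is assumed.

1. If sections may be discontinuous, each formula has a coarsest truth-invariant cylindrical decomposition (Theorem 4). It can be computed in time $L^{O(1)}(md\delta)^{n^{O(1)}}$, where $L$ is the input length and $\delta$ is the degree of that decomposition (Theorem 9). Here $\delta$ is at most the degree of *every* truth-invariant CAD. There is no hypothesis of primitivity or well-orientedness, and the bound can be minimised over variable orderings (Corollary 10).
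2. A CAD in the usual sense can be computed within the same bound, with $\delta$ the degree of any *closure-finite* truth-invariant CAD (Theorem 12).
3. Unless $\mathrm P=\mathrm{NP}$, closure-finiteness cannot be dropped from item 2, even if the exponent $n^{O(1)}$ is relaxed to $2^{o(n)}$ (Theorem 14 and Corollary 15).

We know of no earlier algorithm for general formulae whose cost is bounded in this way by the best decomposition of its input.

The main tool is a simplification procedure (Theorem 7). It rewrites any description of a semi-algebraic set as one whose number of polynomials and degrees are bounded in terms of the set alone. Applying it after each projection stops degrees from compounding. It plays the role that redundancy removal plays in Fourier–Motzkin elimination (see Khanna, 2026, for a recent account).

Section 2 gives background and Section 3 constructs the coarsest decomposition. Section 4 develops the simplification procedure. The algorithm is stated in Section 5, illustrated in Section 6 and analysed in Section 7. Section 8 treats continuous sections, and Section 9 summarises.

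## 2. Background Material

### 2.1 Decompositions and terminology

We fix $n\ge2$ and an ordering $x_1\prec\dots\prec x_n$. A Quantifier Free Formula (QFF) is a Boolean combination of sign conditions on integer polynomials, and *semi-algebraic* means definable by a QFF. Degrees of polynomials are total degrees. Time is counted in bit operations.

Functions $\theta_1<\dots<\theta_k$ on a set $C\subseteq\mathbb R^{i-1}$, with $k\ge0$, divide $C\times\mathbb R$ into a *stack*. It consists of their $k$ graphs (*sections*) and the $k+1$ bands they bound (*sectors*).

**Definition 1.** A *Cylindrical Decomposition* (CD) $\mathcal D$ of $\mathbb R^n$ is a sequence of partitions $\mathcal D_i$ of $\mathbb R^i$ into semi-algebraic *cells*, for $0\le i\le n$, such that $\mathcal D_i$ consists of one stack over each cell of $\mathcal D_{i-1}$. It is a *CAD* if the functions defining the stacks are continuous. It is *truth-invariant* for a QFF $\phi$ if $\phi$ has constant truth value on each cell of $\mathcal D_n$.

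Cell indices, sample points and the evaluation of quantifiers over stacks work for a CD exactly as for a CAD. However, the cells of a CD need not be connected.

### 2.2 Measuring a decomposition

A *colouring* of $\mathbb R^i$ is a map to a finite set whose fibres, called *classes*, are semi-algebraic. We regard a formula as a colouring by truth values, and $\mathcal D_i$ as a colouring by cells.

**Definition 2.** A finite set $P$ of non-zero integer polynomials *controls* a colouring $\tau$ if $\tau$ is constant on every connected set on which $P$ is sign-invariant. The *degree* $\deg\tau$ is the least integer $\delta\ge2$ such that $\tau$ is controlled by some $P$ with $\sum_{p\in P}\deg p\le\delta$. For a CD we put $\deg\mathcal D=\deg\mathcal D_n$.

**Lemma 1.**

(a) *If every class of $\tau$ is defined by a QFF in the polynomials $P$, then $P$ controls $\tau$.*

(b) *If $\tau$ is constant on the classes of $\sigma$, then $\deg\tau\le\deg\sigma$.*

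(c) *For any CD, $\deg\mathcal D_i\le\deg\mathcal D$.*

(d) *Let $\mathcal D$ be a CAD. Suppose that over each $C\in\mathcal D_{i-1}$ the union of the sections is the union of the zero sets of some members of $P\cap\mathbb Z[x_1,\dots,x_i]$. Then $P$ controls $\mathcal D_n$.*

*Proof.* Parts (a) and (b) are immediate. For (c), the cell of $\mathcal D_n$ containing $(a,0,\dots,0)$ determines the cell of $\mathcal D_i$ containing $a$. So we may put $x_{i+1}=\dots=x_n=0$ in a controlling set and discard zero polynomials.

For (d), let $P$ be sign-invariant on a connected set, and suppose its projection to $\mathbb R^{i-1}$ lies in one cell $C$. Its projection to $\mathbb R^i$ then lies in the union of the sections over $C$, or in the union of the sectors. Being connected, it lies in a single section or sector. Induction on $i$ finishes the proof. ∎

By (d), a CAD built by lifting with $m'$ polynomials of degree at most $d'$ has degree at most $\max(2,m'd')$. These are the quantities tracked in the usual complexity analyses of CAD.

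### 2.3 Singly exponential tools

**Definition 3.** A *table* for a colouring is a finite set of integer polynomials whose signs determine the colour, together with a list of the realisable sign vectors and their colours. It is an *$(M,h)$-table*, where $M,h\ge2$, if it has at most $M$ polynomials, of degree at most $M$, with coefficients of at most $h$ bits.

Colours are stored as integer labels. We write $M^*$ for a quantity bounded by $M^{n^c}$, where $c$ is an absolute constant that may change between occurrences.

An operation is *tame* if it turns a bounded number of $(M,h)$-tables in $O(n)$ variables into $(M^*,hM^*)$-tables in time $h^{O(1)}M^*$. A composition of a bounded number of tame operations is tame. A composition of $n$ of them need not be, and this is the source of doubly exponential growth.

We use the following results. Chapter numbers refer to Basu, Pollack and Roy (2006). The *components* of a set of polynomials are the connected components of the realisations of its sign vectors. In (T3)–(T5), $A$ is a set of polynomials obeying the bounds of an $(M,h)$-table.

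- **(T1)** For $s,D\ge1$, any $s$ real polynomials of degree at most $D$ in $k$ variables have at most $(10sD)^k$ components (Chapter 7).
- **(T2)** Eliminating a bounded number of quantifier blocks is tame (Chapter 14).
- **(T3)** In time $h^{O(1)}M^*$ one can find a point in every component of $A$, with its sign vector. Each point has the form $(u_1(\theta),\dots,u_k(\theta))/u_0(\theta)$, where $\theta$ is a specified real root of a polynomial $f$. The integer polynomials $f,u_j$ have degree $M^*$ and bit size $hM^*$ (Chapter 13).
- **(T4)** Computing a table for the colouring by the components of $A$ is tame (Chapter 16, following Canny et al., 1992, and Heintz et al., 1994).
- **(T5)** Collins' projection set $\operatorname{Proj}(A)$ is computed by a tame operation. Over each component of $\operatorname{Proj}(A)$, the real roots of those members of $A$ that do not vanish identically there are continuous functions of constant multiplicity. They define a stack on whose cells $A$ is sign-invariant (Chapters 5 and 11).

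Over an open set the root functions in (T5) are analytic, by the implicit function theorem applied to a suitable derivative. We also use the standard polynomial time algorithms for determining signs and isolating real roots over the points in (T3).

## 3. The Coarsest Decomposition

Let $\sigma$ be a colouring of $\mathbb R^i$ and let $a\in\mathbb R^{i-1}$. The *breakpoints* $\beta_1(a)<\dots<\beta_k(a)$ are the values of $y$ at which $y\mapsto\sigma(a,y)$ is not locally constant. They cut the line into $2k+1$ pieces, alternately open intervals and points, each of one colour. We define:

- $\operatorname{word}(\sigma)(a)$, the sequence of these $2k+1$ colours;
- $\operatorname{pos}(\sigma)(a,y)\in\{1,\dots,2k+1\}$, the number of the piece containing $y$.

Breakpoints are known to give the top-level sections of every minimal CAD (Michel, Mathonet and Zénaïdi, 2026, Proposition 3.4). Our construction uses them at all levels. It corresponds to their merging of cells with the continuity test omitted.

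**Lemma 2.**

(a) *Suppose $\sigma$ is constant on each cell of a stack over $C$. Then $\operatorname{word}(\sigma)$ is constant on $C$, and $\operatorname{pos}(\sigma)$ is constant on each cell of the stack.*

(b) *Both $\operatorname{word}(\sigma)$ and $\operatorname{pos}(\sigma)$ are colourings, and computing them from a table for $\sigma$ is tame.*

*Proof.* (a) No breakpoint lies in a sector. A point of a section is a breakpoint exactly when that section and its two neighbouring sectors do not all have the same colour. This condition does not depend on the point of $C$.

(b) Let $A$ be the polynomials of the table. Apply (a) to the stacks of (T5). It shows that both maps are colourings and that $\operatorname{Proj}(A)$ controls $\operatorname{word}(\sigma)$. Arguing as in Lemma 1(d), $A\cup\operatorname{Proj}(A)$ controls $\operatorname{pos}(\sigma)$.

Tabulate the components of these two sets by (T4), and find a point in each by (T3). The word or position at that point is obtained by isolating the roots of $A$ on one vertical line and reading colours from the given table. ∎

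Call a sequence of colourings $\sigma_i$ of $\mathbb R^i$, for $0\le i\le n$, a *tower* for $\phi$ if $\sigma_n$ is the truth value of $\phi$ and each $\operatorname{word}(\sigma_i)$ is constant on the classes of $\sigma_{i-1}$.

**Lemma 3.** *For any tower, the classes of the index maps*
$$(x_1,\dots,x_i)\longmapsto\big(\operatorname{pos}(\sigma_1)(x_1),\ \dots,\ \operatorname{pos}(\sigma_i)(x_1,\dots,x_i)\big)\tag{1}$$
*form a truth-invariant CD. The colouring $\sigma_i$ is constant on its cells in $\mathbb R^i$.*

*Proof.* We use induction on $i$, the case $i=0$ being trivial. On a cell $C\subseteq\mathbb R^{i-1}$ the colouring $\sigma_{i-1}$ is constant, and hence so is $\operatorname{word}(\sigma_i)$. The breakpoints are therefore a fixed number of functions on $C$. The classes of $\operatorname{pos}(\sigma_i)$ over $C$ are the cells of their stack, and the colour of the $j$th cell is the $j$th letter of the word. ∎

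Let $\tau_n$ be the truth value of $\phi$ and put $\tau_{i-1}=\operatorname{word}(\tau_i)$. We write $\mathcal C(\phi)$ for the CD of this tower.

**Theorem 4.** *Every truth-invariant CD $\mathcal D$ for $\phi$, and in particular every truth-invariant CAD, refines $\mathcal C(\phi)$. Hence $\mathcal C(\phi)$ has no more cells than $\mathcal D$, and for all $i$*
$$\deg\tau_i\le\deg\mathcal C(\phi)\le\deg\mathcal D.\tag{2}$$

*Proof.* By Lemma 2(a) and downward induction, $\tau_i$ and $\operatorname{pos}(\tau_i)$ are constant on the cells of $\mathcal D_i$. So the index map (1) is constant on those cells too. The inequalities follow from Lemma 3 and Lemma 1(b), (c). ∎

Lemma 2(b) already gives a way to compute $\mathcal C(\phi)$, but it composes $n$ tame operations. By (2), each $\tau_i$ has a description of small degree whenever a small CAD exists. Our task is to find such a description.

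## 4. Controlling Degree Growth

### 4.1 All equational constraints of bounded degree

For $X\subseteq\mathbb R^i$ and $\Delta\ge1$, let $I_\Delta(X)$ be the space of rational polynomials of degree at most $\Delta$ that vanish on $X$. If $X$ is the solution set of a formula, these are all its ECs up to that degree, explicit or implicit.

Roy and Vorobjov (2002) compute the full Zariski closure of a semi-algebraic set in singly exponential time. We need the truncated version below, with output bit size *linear* in $h$, and we prove it directly.

**Lemma 5.** *Given an $(M,h)$-table for $X\subseteq\mathbb R^i$, where $1\le i\le n$, one can compute a basis of $I_\Delta(X)$ in time $h^{O(1)}(M\Delta)^*$. It consists of integer polynomials of bit size $h(M\Delta)^*$.*

*Proof.* If $X$ is empty, return the monomials. Otherwise we find finitely many points at which it suffices to test vanishing.

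For $a\in\mathbb R^i$, let $\nu(a)$ be the lexicographically first of the points of the closure $\overline X$ that are nearest to $a$. Then $\nu$ takes values in $\overline X$, and $\nu(a)\to x$ whenever $a\to x\in X$. So for any dense subset of $\mathbb R^i$, a polynomial $q$ vanishes on $X$ exactly when $q\circ\nu$ vanishes on that subset.

By (T2), compute a table for the graph of each coordinate $\nu_l$, with polynomials $A_l\subset\mathbb Z[a,y]$. Let $F(a)$ be the product of the non-zero members of all the sets $\operatorname{Proj}(A_l)$, where $y$ is eliminated. It has degree $M^*$ and bit size $hM^*$.

Let $\Omega$ be a connected component of the dense open set $\{F\ne0\}$. Over $\Omega$ the graph of $\nu_l$ is a union of cells of the stack in (T5), and it meets each vertical line once. It is therefore a single section. Hence $\nu$ is analytic on $\Omega$.

By (T3), find a point $\alpha$ in each $\Omega$. The standard bounds on algebraic numbers give $H=hM^*$ such that $\|\alpha\|\le2^H$, $|F(\alpha)|\ge2^{-H}$, and $\|\nabla F\|\le2^H$ within distance $1$ of $\alpha$. A cube containing $\alpha$ with diameter less than $2^{-2H}$ then lies in $\Omega$. So we can compute a closed cube $B\subset\Omega$ whose vertices are dyadic with $hM^*$ bits.

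Let $\deg q\le\Delta$, and let $\{a+\lambda e:0\le\lambda\le1\}$ be a segment in $B$. The analytic function $q\circ\nu$ either vanishes on the whole segment or has finitely many zeros there. In the second case the zeros correspond to the connected components of
$$\{(\lambda,y)\in[0,1]\times\mathbb R^i:\ y=\nu(a+\lambda e),\ q(y)=0\}.$$
By (T1) there are at most $E=(M\Delta)^*$ of them. The number $E$ is explicit, and depends neither on the segment nor on the coefficients of $q$.

Place in $B$ a grid with $E+1$ equally spaced values in each coordinate. If $q\circ\nu$ vanishes on the grid then, freeing one coordinate at a time, it vanishes on $B$. By analyticity it then vanishes on $\Omega$. Thus $q\in I_\Delta(X)$ if and only if $q(\nu(a))=0$ at every point $a$ of these grids. There are $(M\Delta)^*$ such points.

Substituting a grid point $a$ in the tables gives a system whose only solution is $\nu(a)$. So (T3) represents $\nu(a)$ as $u(\theta)/u_0(\theta)$, with degree $M^*$ and bit size $h(M\Delta)^*$. Find the minimal polynomial of $\theta$ by factorisation (Lenstra et al., 1982). By Mignotte's bound its bit size is also $h(M\Delta)^*$.

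Now $q(\nu(a))=0$ exactly when this minimal polynomial divides $u_0^\Delta\,q(u/u_0)$. That is a system of rational linear equations of bit size $h(M\Delta)^*$ in the at most $(\Delta+1)^n$ coefficients of $q$. Solve all these systems together. Cramer's rule gives a basis of the stated size. ∎

### 4.2 Chains of equational constraints

A colouring of small degree has a short chain of varieties of small degree outside which it does not change. The next lemma is used only in the analysis, and its varieties are never computed.

**Lemma 6.** *Let $\tau$ be a colouring of $\mathbb R^i$ of degree $\delta$. There are sets*
$$\mathbb R^i=V_0\supseteq V_1\supseteq\dots\supseteq V_{i+1}=\emptyset,$$
*each the common real zero set of rational polynomials of degree at most $\delta^i$, such that $\tau|_{V_j}$ is locally constant at every point of $V_j\setminus V_{j+1}$.*

*Proof.* Let $P$ control $\tau$, with degrees summing to at most $\delta$. For an irreducible variety $W\subseteq\mathbb C^i$, let $p_W$ be the product of the members of $P$ that do not vanish identically on $W$.

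Put $\mathcal W_0=\{\mathbb C^i\}$. Let $\mathcal W_{j+1}$ consist of the irreducible components of the sets $W\cap\{p_W=0\}$ for $W\in\mathcal W_j$. The members of $\mathcal W_j$ have dimension $i-j$, and by Bézout's inequality their degrees sum to at most $\delta^j$. Also $\mathcal W_{i+1}$ is empty.

Let $U_j$ be the union of the members of $\mathcal W_j$, and put $V_j=U_j\cap\mathbb R^i$. A variety of degree $D$ is cut out by polynomials of degree at most $D$ (Heintz, 1983). Since $P$ is rational, $U_j$ is stable under all automorphisms of $\mathbb C$. So those polynomials may be taken rational.

Let $x\in V_j\setminus V_{j+1}$. Near $x$, the set $U_j$ is the union of those $W\in\mathcal W_j$ that contain $x$. For each such $W$ we have $p_W(x)\ne0$. So any member of $P$ that vanishes at $x$ vanishes on all these $W$, while the other members keep their signs near $x$.

Thus $P$ is sign-invariant on a neighbourhood of $x$ in $V_j$. Semi-algebraic sets are locally connected, so we may take that neighbourhood to be connected. Then $\tau$ is constant on it. ∎

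### 4.3 Simplification

We could try to find a chain by repeatedly taking the Zariski closure of the set where the colour changes. But each closure might have much larger degree than the last. Instead we keep only the ECs of degree at most $\Delta$. This truncated closure is known in combinatorial geometry (Nie and Wang, 2015). Here it caps the degrees while still keeping us inside the unknown chain of Lemma 6.

> **Algorithm 1: Simplify**
>
> **Input:** A table for a colouring $\tau$ of $\mathbb R^i$, where $1\le i\le n$.
>
> **Output:** Another table for $\tau$.
>
> 1. Set $\Delta:=1$ and $F_0:=0$.
> 2. For $j=0,\dots,i$, with $Z_j$ denoting the real zero set of $F_j$:
>    - compute $X_j:=\{x\in Z_j:\ \tau|_{Z_j}\text{ is not locally constant at }x\}$;
>    - compute a basis of $I_\Delta(X_j)$ by Lemma 5, and let $F_{j+1}$ be the sum of its squares.
> 3. If $X_i\ne\emptyset$, double $\Delta$ and return to Step 2.
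> 4. Tabulate the components of $\{F_1,\dots,F_i\}$ by (T4). Colour each with the value of $\tau$ at a sample point, and return this table.

**Theorem 7.** *Given an $(M,h)$-table for a colouring $\tau$ of degree $\delta$, Algorithm 1 returns a $(\delta^*,\,h(M\delta)^*)$-table for $\tau$ in time $h^{O(1)}(M\delta)^*$.*

The important point is that the bound on the number and degrees of the output polynomials does not involve $M$.

*Proof.* *Correctness.* Each $Z_j$ is the common zero set of rational polynomials of degree at most $\Delta$. These vanish on $X_j\subseteq Z_j$, so
$$X_j\subseteq Z_{j+1}\subseteq Z_j.$$
At Step 4 we have $X_i=\emptyset$ and hence $Z_{i+1}=\emptyset$. A connected set on which $F_1,\dots,F_i$ are sign-invariant lies in a single difference $Z_j\setminus Z_{j+1}$. It therefore avoids $X_j$, so $\tau$ is locally constant on it, and hence constant. Thus Step 4 returns a table for $\tau$.

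*Termination.* Suppose $\Delta\ge\delta^i$, and take the sets $V_j$ of Lemma 6. We claim that $Z_j\subseteq V_j$ for all $j$. This is clear for $j=0$.

If $Z_j\subseteq V_j$, then $\tau|_{Z_j}$ is locally constant outside $V_{j+1}$, so $X_j\subseteq V_{j+1}$. The polynomials defining $V_{j+1}$ then belong to $I_\Delta(X_j)$, which gives $Z_{j+1}\subseteq V_{j+1}$.

In particular $X_i\subseteq V_{i+1}=\emptyset$. So the algorithm stops with $\Delta<2\delta^i$.

*Cost.* Fix one pass through Step 2. Every $F_j$ has degree at most $2\Delta=\delta^*$. The set $X_j$ is defined by
$$F_j(x)=0\ \wedge\ \forall\varepsilon>0\ \exists x'\,\big(\|x'-x\|^2<\varepsilon\ \wedge\ F_j(x')=0\ \wedge\ \tau(x')\ne\tau(x)\big).$$
This formula involves only $F_j$ and the input table. Suppose $h_j\ge h$ bounds the bit size of $F_j$. By (T2) and Lemma 5 there is an absolute constant $c$ such that we obtain $F_{j+1}$ in time $h_j^{\,c}(M\delta)^{n^c}$, with bit size at most
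$$h_{j+1}=h_j\,(M\delta)^{n^c}.$$
There are at most $n+1$ rounds, so every $h_j$ is at most $h(M\delta)^{(n+1)n^c}=h(M\delta)^*$.

Each of the $O(n\log\delta)$ passes starts afresh from $F_0$. Finally, Step 4 applies (T4) to at most $n$ polynomials of degree $\delta^*$. It produces $\delta^*$ polynomials of degree $\delta^*$ and bit size $h(M\delta)^*$. In that step the input table is used only to colour sample points. ∎

## 5. Algorithm

We now alternate projection with simplification.

> **Algorithm 2: Coarsest truth-invariant decomposition**
>
> **Input:** A QFF $\phi$ in $x_1,\dots,x_n$.
>
> **Output:** The cells of $\mathcal C(\phi)$, each with its index, a defining QFF, a sample point and the truth value of $\phi$.
>
> 1. Form a table for $\tau_n$ by evaluating $\phi$ on the realisable sign vectors of its polynomials.
> 2. For $i=n,\dots,1$:
>    - replace the table for $\tau_i$ by the one returned by Algorithm 1;
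>    - from the new table, compute tables for $\operatorname{pos}(\tau_i)$ and $\tau_{i-1}=\operatorname{word}(\tau_i)$.
> 3. Let $A$ be the set of all polynomials in the tables for the $\operatorname{pos}(\tau_i)$. Find the realisable sign vectors of $A$ in $\mathbb R^n$, with a sample point for each.
> 4. Group the sign vectors by the index (1). For each index, output the disjunction of its sign vectors, one of their sample points, and the truth value of $\phi$ there.

**Theorem 8.** *Algorithm 2 terminates with the stated output on every input.*

*Proof.* By Theorem 7 and Lemma 2(b), Step 2 terminates and computes correct tables for every $\tau_i$ and $\operatorname{pos}(\tau_i)$. The signs of $A$ therefore determine the index (1). By Lemma 3 its classes are the cells of $\mathcal C(\phi)$, and $\phi$ has constant truth value on each. ∎

The algorithm has no failure case and makes no designation of ECs. It finds the ECs it needs through Lemma 5.

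## 6. Worked Example

We take the formula from Section 5 of England et al. (2020), with ordering $v\prec u\prec x\prec y\prec z$:
$$\begin{aligned}\phi:=\ &x-y+z^2=0\ \wedge\ z^2-u^2+v^2-1=0\ \wedge\ x+y+z^2=0\\&\wedge\ z^2+u^2-v^2-1=0\ \wedge\ x^2-1\ge0\ \wedge\ z\ge0.\end{aligned}$$
Its solution set is $S=\{u^2=v^2,\ x=-1,\ y=0,\ z=1\}$. The calculations below were done by hand.

Consider the first call to Algorithm 1, in which $X_0=S$. With $\Delta=1$ the space of ECs is spanned by $x+1$, $y$ and $z-1$. The last of these depends on the inequality $z\ge0$, so no resultant or Gröbner basis of the four equations would produce it. Now $Z_1$ is a plane and $X_1=S$ again, so the chain stalls. With $\Delta=2$ we also find $u^2-v^2$. Then $Z_1=S$ and $X_1=\emptyset$, and the pass succeeds.

Each of $\tau_4,\tau_3,\tau_2$ has two classes, the projection of $S$ and its complement. The word $\tau_1(v)$ has three letters at $v=0$ and five elsewhere, so the split at $v=0$ is forced.

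There are thus 3 cells in $\mathbb R$ and 13 in $\mathbb R^2$, five of which lie under $S$. At each later level the five cells under $S$ are split in three, and the others extend to cylinders. This gives 23, 33 and finally 43 cells.

All sections here are continuous, so by Theorem 4 this is the coarsest truth-invariant CAD. For comparison, England et al. report 93, 103 or 113 cells according to the designation of ECs, and 1,118,205 for a sign-invariant CAD.

## 7. Complexity Analysis

From now on $\phi$ has length $L$ in bits and contains at most $m$ polynomials of degree at most $d$, where $m,d\ge1$.

### 7.1 The main bound

**Theorem 9.** *Let $\delta=\deg\mathcal C(\phi)$. Algorithm 2 runs in time*
$$L^{O(1)}\,(md\delta)^{n^{O(1)}},\tag{3}$$
*with absolute implied constants. It describes the cells using $\delta^{n^{O(1)}}$ polynomials of degree $\delta^{n^{O(1)}}$. These bounds remain valid with $\delta$ replaced by the degree of any truth-invariant CAD for $\phi$.*

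*Proof.* Step 1 is within the bound by (T3). By (2), every colouring passed to Algorithm 1 has degree at most $\delta$. So by Theorem 7 the simplified table for $\tau_i$ is a $(\delta^{n^{c_1}},h_i)$-table for some $h_i$, where $c_1$ is absolute and in particular independent of $i$. Moreover $h_n\le L(md\delta)^*$.

By Lemma 2(b), the tables computed from it for $\operatorname{pos}(\tau_i)$ and $\tau_{i-1}$ are $(\delta^{n^{c_2}},h_i\delta^{n^{c_2}})$-tables, with $c_2$ absolute. Theorem 7 then gives $h_{i-1}\le h_i\,\delta^{n^{c_3}}$, with $c_3$ absolute. Hence for every $i$
$$h_i\le h_n\,\delta^{n^{c_3+1}}\le L(md\delta)^*,$$
and each of the $n$ rounds of Step 2 takes time (3).

The set $A$ consists of $\delta^*$ polynomials of degree $\delta^*$ and bit size $L(md\delta)^*$. So Steps 3 and 4 are within the bound by (T3). The final assertion follows from (2). ∎

The exponent in (3) cannot be made independent of $n$ unless $\mathrm P=\mathrm{NP}$. An unsatisfiable formula has $\delta=2$, so such an algorithm, stopped at its time bound, would decide propositional satisfiability encoded with atoms $x_j>0$.

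### 7.2 Double exponent and variable ordering

**Corollary 10.** *Suppose a list of permitted variable orderings is given. Suppose that, for one of them, $\phi$ has a truth-invariant CAD of degree at most $(2md)^{2^k}$, where $k\ge0$. Then, without knowing $k$ or that ordering, one can compute a truth-invariant CD for some permitted ordering in time*
$$L^{O(1)}\,(2md)^{2^{\,k+O(\log n)}}.$$

*Proof.* Interleave the runs of Algorithm 2 for the permitted orderings, and stop when the first finishes. This multiplies (3) by a factor polynomial in $n!\le2^{n^2}$, which the bound absorbs. ∎

So any bound on the number and degrees of the lifting polynomials of a truth-invariant CAD is inherited, up to $O(\log n)$ in the double exponent. This covers every designation of ECs and every choice of Gröbner basis preconditioning. It also covers bounds proved non-constructively.

### 7.3 Quantifier elimination

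For a single quantifier prefix we need even less than $\mathcal C(\phi)$.

**Corollary 11.** *Consider $Q_{f+1}x_{f+1}\cdots Q_nx_n\,\phi$, with any number of alternations. For $f\le i\le n$, let $\gamma_i$ colour $\mathbb R^i$ by the truth value of $Q_{i+1}x_{i+1}\cdots Q_nx_n\,\phi$, and put $\delta=\max_i\deg\gamma_i$. Then $\delta\le\deg\mathcal C(\phi)$, and an equivalent QFF can be computed in time (3).*

*Proof.* By downward induction, $\gamma_i$ is constant on the cells of $\mathcal C(\phi)$ in $\mathbb R^i$. Lemma 1 then gives the inequality. Passing from $\gamma_i$ to $\gamma_{i-1}$ is tame by (T2). Alternate this operation with Algorithm 1, and argue as for Theorem 9. ∎

## 8. Caveats and the Cost of Continuity

Our bounds are in terms of degree. By (T1) a decomposition of degree $\delta$ has at most $(10\delta^2)^n$ cells, but we claim no running time in terms of the cell count alone. The algorithms also rely on (T2)–(T4), and we make no claim about their practical performance.

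The main caveat is that $\mathcal C(\phi)$ may have discontinuous sections. This matters in applications that need connected cells, such as motion planning. We now examine how far continuity can be restored.

### 8.1 Comparison with closure-finite CADs

A CAD is *closure-finite* if the closure of each cell of $\mathcal D_n$ is a union of cells. Such CADs are used in topological computations (Schwartz and Sharir, 1983). The property passes to each $\mathcal D_i$, as one sees by taking the closure of $C\times\mathbb R^{n-i}$ for $C\in\mathcal D_i$.

**Theorem 12.** *There is an algorithm that computes a truth-invariant CAD for any QFF $\phi$. If $\mathcal D$ is any closure-finite truth-invariant CAD for $\phi$, then $\mathcal D$ refines the output, and the running time is (3) with $\delta=\deg\mathcal D$.*

The output itself need not be closure-finite.

*Proof.* We build a tower $\sigma_n,\dots,\sigma_0$, starting from the truth value of $\phi$. Suppose $\sigma_i$ is given. Let $\rho$ be a colouring of $\mathbb R^{i-1}$ on whose classes $\operatorname{word}(\sigma_i)$ is constant. Define $J(\rho)$ as the set of points $a$ at which some breakpoint function of $\sigma_i$, restricted to the $\rho$-class of $a$, is discontinuous. Put
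$$\rho_0=\operatorname{word}(\sigma_i),\qquad\rho_{k+1}=\big(\rho_k,\ \mathbf 1_{J(\rho_k)}\big),\qquad\sigma_{i-1}=\rho_{i-1}.$$

*The result is a CAD.* A semi-algebraic function on a non-empty set $T$ is continuous on each part $T_l$ of some finite semi-algebraic partition of $T$. Its discontinuities lie in the sets $\overline{T_l}\setminus T_l$, and so have dimension less than $\dim T$. Hence $\dim J(\rho_0)\le i-2$.

A class of $\rho_{k+1}$ either lies in $J(\rho_k)$, or avoids it and so carries continuous breakpoint functions. The dimension of $J(\rho_k)$ therefore falls at each step until the set is empty. Thus $J(\sigma_{i-1})=\emptyset$, and the CD given by Lemma 3 has continuous sections.

*Comparison with $\mathcal D$.* Suppose $\sigma_i$ is constant on the cells of $\mathcal D_i$. We show that every $\rho_k$ is constant on the cells of $\mathcal D_{i-1}$. For $\rho_0$ this is Lemma 2(a).

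Assume it for $\rho_k$. Let $T$ be a class of $\rho_k$, and let $\beta_j$ be a breakpoint function on $T$. By Lemma 2(a) the sets
$$T^+=\{(a,y):a\in T,\ y>\beta_j(a)\},\qquad T^-=\{(a,y):a\in T,\ y<\beta_j(a)\}$$
are unions of cells of $\mathcal D_i$.

The function $\beta_j|_T$ fails to be upper semicontinuous at $a$ exactly when the vertical line over $a$ meets $T^+\cap\overline{T^-}$. The symmetric statement holds for lower semicontinuity. So its set of discontinuities is the projection of
$$\big(T^+\cap\overline{T^-}\big)\cup\big(T^-\cap\overline{T^+}\big).\tag{4}$$
By closure-finiteness (4) is a union of cells. Hence so is $J(\rho_k)$, which proves the claim for $\rho_{k+1}$.

By downward induction on $i$, all the colourings $\sigma_i$, $\operatorname{pos}(\sigma_i)$ and $\rho_k$ are constant on the cells of $\mathcal D$ at their level. So $\mathcal D$ refines the output, and all these colourings have degree at most $\deg\mathcal D$.

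*Cost.* By (4) and (T2), computing $\rho_{k+1}$ from tables for $\rho_k$ and $\operatorname{pos}(\sigma_i)$ is tame. Run Algorithm 2 with this tower, also applying Algorithm 1 to each $\rho_k$ when $i\ge2$.

There are $O(n^2)$ calls. Each returns a table with $\delta^*$ polynomials of degree $\delta^*$. After the first call, the largest bit size grows by a factor $\delta^*$ from one call to the next, with an absolute constant in the exponent. The bound follows as in Theorem 9. ∎

### 8.2 Continuity can force doubly exponential size

We call a cell of a CAD *open* if it is a sector at every level. Such a cell is an open set. The next lemma uses the familiar doubling of Fourier–Motzkin elimination.

**Lemma 13.** *For $r\ge1$ and $s\ge2$ there is an explicit set $\mathcal H$ of at most $2^{r-1}s$ hyperplanes in $\mathbb R^r$, with integer coefficients of $O(2^r\log s)$ bits, which has the following property. Every CAD of $\mathbb R^r$ with fewer than $s^{2^{r-1}}$ cells has an open cell meeting a member of $\mathcal H$.*

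*Proof.* For a finite set $N$ of non-negative integers, let
$$C_N=\Big\{\sum_{j\in N}c_js^j:\ c_j\in\{0,\dots,s-1\}\Big\}.$$
A pair $(\lambda,N)$, with $\lambda$ a linear form, stands for the hyperplanes $\lambda=c$ with $c\in C_N$.

At level 1 take the single pair $(x_1,\{0,\dots,2^{r-1}-1\})$. For each pair $(\lambda,N)$ at level $i<r$, split $N$ into halves $N',N''$. Place $(\lambda+x_{i+1},N')$ and $(-x_{i+1},N'')$ at level $i+1$. Level $r$ then has $2^{r-1}$ pairs, each with $|N|=1$. Let $\mathcal H$ be the set of their hyperplanes.

Let $\mathcal D$ be a CAD, and suppose no open cell of $\mathcal D_{i+1}$ meets a hyperplane of level $i+1$. We show that the same holds at level $i$.

If not, some open cell $K\in\mathcal D_i$ meets a hyperplane $\lambda=c'+c''$ with $c'\in C_{N'}$ and $c''\in C_{N''}$. The graphs of $c'-\lambda$ and $-c''$ over $K$ lie in hyperplanes of level $i+1$, so they avoid all sectors over $K$. Each graph is connected and hence equals a section. The two graphs meet, so they are the same section. Then $\lambda$ is constant on the open set $K$, which is impossible.

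So if no open cell meets $\mathcal H$, all $s^{2^{r-1}}$ points of level 1 are cells of $\mathcal D_1$. ∎

Let $g$ be the product of one defining linear polynomial for each distinct hyperplane of $\mathcal H$.

**Example.** Take $\phi=(g=0\wedge z=1)\vee(g\ne0\wedge z=0)$, with $z$ the greatest variable. Every vertical line has the word (false, true, false). So $\mathcal C(\phi)$ has three cells, and its degree is at most $2^{r-1}s+2$.

In a truth-invariant CAD, the indicator function of $\{g=0\}$ must be continuous on each cell of $\mathbb R^r$. So no open cell meets $\mathcal H$, and there are at least $s^{2^{r-1}}$ cells. On this family Algorithm 2 is singly exponential while every CAD is doubly exponential.

### 8.3 Small CADs are hard to find

The example does not rule out an algorithm that returns a CAD quickly whenever a small CAD exists. The next theorem does, unless $\mathrm P=\mathrm{NP}$.

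The examples of Michel, Mathonet and Zénaïdi (2024) show that a discontinuity can be avoided by different choices of section. We arrange that a valid choice encodes a 3-colouring of a graph.

**Theorem 14.** *There is an absolute constant $c$ with the following property. Fix $r\ge1$ and put $n=3r+3$. From a graph $G$ on $s\ge2$ vertices one can compute, in time polynomial in $s$, a QFF $\phi_G$ in $n$ variables with $m,d\le(2^rs)^c$ and $L\le(2^rs)^{cn}$, such that:*

(a) *if $G$ is 3-colourable, then $\phi_G$ has a truth-invariant CAD with 15 cells and degree at most $(2^rs)^c$;*

(b) *otherwise, every truth-invariant CAD for $\phi_G$ has at least $s^{2^{r-1}}$ cells.*

*Proof.* *A penalty function.* Let the vertices be $1,\dots,s$. Put $\chi_u(a)=\max(0,1-3|a-u|)$, and let $\mu$ be the distance from a real number to $\{1,2,3\}$. Define $\psi(a,b,Y_1,Y_2)$ as the maximum of:

- $0$, $\ |Y_1|-3$ and $|Y_2|-3$;
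- $\chi_u(a)\mu(Y_1)$, $\ \chi_u(b)\mu(Y_2)$ and $\chi_u(a)\chi_u(b)|Y_1-Y_2|$, for each vertex $u$;
- $\chi_u(a)\chi_v(b)\,(1-|Y_1-Y_2|)$, for each edge $uv$.

This function is continuous and has the following two properties.

**(A)** Let $\kappa$ be a proper colouring of $G$ by $\{1,2,3\}$. Extend it to a continuous function $\kappa:\mathbb R\to[1,3]$ with $O(s)$ linear pieces, constant on each interval $[u-\frac13,u+\frac13]$. Then $\psi(a,b,\kappa(a),\kappa(b))=0$ for all $a,b$, since no listed term is positive.

**(B)** Suppose $Y:[1,s]^2\to\mathbb R^2$ is continuous and $\psi(a,b,Y(a,b))<\frac14$ throughout. Then $G$ is 3-colourable.

To prove (B), note that on the segment $a=u$ the value $Y_1$ stays within $\frac14$ of $\{1,2,3\}$. By continuity it stays within $\frac14$ of a single value $\kappa(u)$. Likewise, on $b=v$ the value $Y_2$ stays within $\frac14$ of a single value $\kappa'(v)$. At $(u,u)$ we have $|Y_1-Y_2|<\frac14$, so $\kappa(u)=\kappa'(u)$. At $(u,v)$, for an edge $uv$, we have $|Y_1-Y_2|>\frac34$, so $\kappa(u)\ne\kappa(v)$.

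*The formula.* For $t\in\mathbb R^3$ write $|t|=|t_1|+|t_2|+|t_3|$. For $t\ne0$ put $a(t)=2st_1/|t|$ and $b(t)=2st_2/|t|$. For $y\in\mathbb R^2$ define
$$\xi(t,y)=\begin{cases}\min\big(1,\ \psi(a(t),b(t),y/|t|)\big)&t\ne0,\\1&t=0,\ y\ne0,\\0&t=0,\ y=0.\end{cases}$$
Near a point $(0,y)$ with $y\ne0$, the terms $|Y_l|-3$ force $\xi=1$. So $\xi$ is continuous except at the origin.

Take three blocks $w=(w^1,w^2,w^3)$ of $r$ variables each, and put $T(w)=(g(w^1),g(w^2),g(w^3))$. With the ordering $w^1\prec w^2\prec w^3\prec y_1\prec y_2\prec z$, let $\phi_G$ express
$$z=\xi(T(w),y).$$
The graph of $\xi$ is defined by a formula with a bounded number of variables and $O(s^2)$ polynomials of bounded degree. By (T2) in fixed dimension we obtain a QFF for it in time $s^{O(1)}$. Substituting $T(w)$ and expanding gives $\phi_G$ within the stated bounds.

*Proof of (a).* With $\kappa$ as in (A), put $\eta(t)=|t|\,\big(\kappa(a(t)),\kappa(b(t))\big)$ for $t\ne0$, and $\eta(0)=0$. Then $\eta$ is continuous and $\xi(t,\eta(t))=0$ for all $t$.

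Take $\mathbb R^{3r}$ as a single cell, and cut the cylinder over it along $y_1=\eta_1(T(w))$. Over that section, cut along $y_2=\eta_2(T(w))$. Over the two sectors make no cut. This gives five cells in $\mathbb R^{3r+2}$.

All points with $T(w)=0$ and $y=0$ lie in the cell $y=\eta(T(w))$, on which $\xi(T(w),y)$ is identically zero. So $\xi(T(w),y)$ is continuous on each of the five cells. Cutting along its graph gives a truth-invariant CAD with 15 cells.

As above, these cells are described by substituting $T(w)$ in $s^{O(1)}$ polynomials of degree $s^{O(1)}$. Lemma 1(a) gives the degree bound.

*Proof of (b).* Let $\mathcal D$ be a truth-invariant CAD with fewer than $s^{2^{r-1}}$ cells. We show that $G$ is 3-colourable.

By Lemma 13 an open cell of $\mathcal D_r$ meets $\{g=0\}$. It therefore contains a rational point $p^1$ lying on exactly one hyperplane of $\mathcal H$. Restricting $\mathcal D_{2r}$ to $w^1=p^1$ gives a CAD of $w^2$-space with no more cells than $\mathcal D$, in which we find $p^2$ in the same way. Repeating once more gives $p^3$.

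The point $p=(p^1,p^2,p^3)$ lies in an open cell $K\in\mathcal D_{3r}$. Also $T(p)=0$, and the Jacobian of $T$ at $p$ has rank 3. So there is a continuous map $\iota$ from a neighbourhood of $0\in\mathbb R^3$ into $K$, with $\iota(0)=p$ and $T(\iota(t))=t$.

Every point of a CAD cell lies on the graph of a continuous function on its base cell, with the whole graph inside the cell. For a section this is clear. For a sector, take a fixed convex combination of its two bounds, a translate of its one finite bound, or a constant.

Let $C\in\mathcal D_{3r+2}$ be the cell containing $(p,0,0)$. Applying the last remark twice gives a continuous map $\zeta:K\to\mathbb R^2$ with $\zeta(p)=0$ and graph in $C$.

Over $C$, the solution set of $\phi_G$ is a union of cells and meets each vertical line once. So it is a section, and $\xi(T(w),y)$ is continuous on $C$. It follows that
$$\xi\big(t,\zeta(\iota(t))\big)\longrightarrow\xi(0,0)=0\qquad\text{as }t\to0.$$
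Choose $\varepsilon>0$ so that this value is defined and less than $\frac14$ whenever $|t|=\varepsilon$. For $(a,b)\in[1,s]^2$ put
$$t=\varepsilon\Big(\frac a{2s},\ \frac b{2s},\ 1-\frac{a+b}{2s}\Big),\qquad Y(a,b)=\frac{\zeta(\iota(t))}{\varepsilon}.$$
Then $|t|=\varepsilon$, $a(t)=a$ and $b(t)=b$. Hence $\psi(a,b,Y(a,b))<\frac14$, and (B) shows that $G$ is 3-colourable. ∎

**Corollary 15.** *Let $\delta$ denote the least degree of a truth-invariant CAD for the input. Unless $\mathrm P=\mathrm{NP}$, no algorithm lists the cells of a truth-invariant CAD for every QFF in time $(Lmd\delta)^{2^{o(n)}}$.*

*Proof.* If $G$ is 3-colourable, such an algorithm would halt on $\phi_G$ within $(2^rs)^{2^{o(r)}}$ steps. Fix $r$ large enough that this is less than $s^{2^{r-1}}$ for all $s\ge2^r$. We may assume $s\ge2^r$ by adding isolated vertices.

If $G$ is not 3-colourable, listing the cells takes at least $s^{2^{r-1}}$ steps. Since $r$ is fixed, running the algorithm for $s^{2^{r-1}}-1$ steps decides 3-colourability in polynomial time. That problem is NP-complete (Garey and Johnson, 1979). ∎

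## 9. Summary

When sections may be discontinuous, a coarser decomposition is also a cheaper one. There is a unique coarsest truth-invariant decomposition, and it can be computed with a double exponent at most $O(\log n)$ above that of its own degree. The algorithm works by replacing each projection with a short chain of ECs of bounded degree. It needs no knowledge of why the input is easy.

Continuous sections change the picture. We can match every closure-finite CAD, but matching every CAD is impossible unless $\mathrm P=\mathrm{NP}$. Since QE does not use continuity, this gives a complexity-theoretic reason to do without it there.

Two questions remain. One is whether the exponent $n^{O(1)}$ can be lowered to $O(n)$. The other is whether a cheap partial form of Algorithm 1, restricted to small $\Delta$, would benefit existing CAD implementations and SMT solvers.
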